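# STRONG CONVERGENCE OF THE NONLINEAR PROXIMAL POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a maximal monotone map on a real Hilbert space, and suppose that $T$ has a zero. Luque's nonlinear proximal point algorithm (NPA) replaces the identity in the proximal point algorithm (PPA) by a map such as $S_\phi x=\phi(|x|)x/|x|$, where the gauge $\phi$ is an increasing homeomorphism of $[0,\infty)$. Its iterates converge weakly. We ask whether $\phi$ can make them converge in norm when no growth condition is imposed on $T$. In a separable space it can: for each $T$, all gauges flat enough at zero give strong convergence from every starting point, even with summable errors. In infinite dimension the gauge has to depend on $T$. A suitable gauge exists for every $T$ if and only if the dimension of the space is less than the dominating number $\mathfrak d$. For the exact iteration with a constant parameter we also obtain two thresholds. For every $\nu>0$ there is a $T$ for which $\phi(\delta)=\delta^s$ gives strong convergence from all starting points precisely when $s\ge\nu$. In convex minimization, the NPA and the PPA converge strongly from all starting points for the same functions if and only if $\int_0^1\delta\log(1/\phi(\delta))\,d\delta<\infty$.

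**Key words.** monotone maps, proximal algorithms, strong convergence, convex functions, gradient flows, dominating number

**Classifications.** AMS 47H05, 47J25, 90C25, 03E17.

## 1. Introduction

Throughout, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. The map $T:H\to2^H$ is maximal monotone, and its solution set $\bar Z=T^{-1}(0)$ is assumed nonempty. We write $J_\lambda=(I+\lambda T)^{-1}$. A *gauge* is an increasing homeomorphism $\phi$ of $[0,\infty)$, and its inverse is always denoted by $\psi$. Put $S_\phi x=\phi(|x|)x/|x|$ and $S_\phi0=0$.

For $z\in H$ and $c>0$ there is exactly one $x$ with $S_\phi(z-x)\in cTx$ (Luque 1986, cor 2.3, prop 2.7). It is written $P(cT,S_\phi)z$. The NPA produces sequences satisfying

$$|z^k-P(c_kT,S_\phi)z^{k-1}|\le\varepsilon_k,\qquad \inf_k c_k>0,\qquad \sum_k\varepsilon_k<\infty. \tag{1.1}$$

This includes Luque's criteria $(A_r)$. The identity gauge gives the PPA of Rockafellar (1976). The powers $\delta^s$, $s>1$, give the high-order proximal steps of Nesterov (2023).

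Luque (1986, th 2.12) proved weak convergence to a point of $\bar Z$. His results on $d(z^k,\bar Z)$ (ibid., th 2.13 and §3) require a growth condition: $d(z,\bar Z)\le\tau(|w|)$ for small $w\in Tz$, with $\tau(0+)=0$. When $\tau$ is a power, a flatter gauge yields a higher guaranteed order of convergence. Laude and Patrinos (2023) refined these results and treated nonradial maps, in finite dimension.

Without a growth condition the PPA may fail to converge strongly, even when $T$ is a subdifferential. Güler (1991) deduced this from Baillon's (1978) example of a gradient flow. Further examples are due to Genel and Lindenstrauss (1975), to Bauschke, Matoušková and Reich (2004), who build on Hundal (2004), and to Bauschke and Tung (2026). The usual remedies add an anchoring step or a projection to the iteration (Kamimura and Takahashi 2000, Solodov and Svaiter 2000).

We ask whether the gauge alone is a remedy. We have not found this question in the literature. Call a sequence *exact* if it satisfies (1.1) with $\varepsilon_k\equiv0$ and $c_k\equiv1$. Any other constant $c$ is covered by using the gauge $\phi/c$. Say that $\phi$ is *strong for* $T$ if every exact sequence converges in norm.

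Section 2 shows that in a separable space every $T$ has a strong gauge, and that one gauge serves for all the sequences (1.1) (theorem 2.3). The proof applies whenever the dimension of $H$ is less than the dominating number $\mathfrak d$.

Section 3 shows that every exponent matters. For each $\nu>0$ we construct a map for which $\phi$ is strong iff $\int_0^1\phi^{-1/\nu}=\infty$ (theorem 3.1). In particular, there is a problem on which the PPA is not strongly convergent, while the NPA with $\phi(\delta)=\delta^2$ converges strongly from every point.

Section 4 gives the limits of theorem 2.3. No gauge is strong for all convex functions on $\ell^2$. In dimension at least $\mathfrak d$ there is a convex function for which no gauge is strong (theorem 4.3).

Section 5 determines which gauges behave differently from the identity in convex minimization (theorem 5.2). If

$$\int_0^1\delta\log\frac1{\phi(\delta)}\,d\delta<\infty, \tag{1.2}$$

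then $\phi$ is strong for $\partial f$ iff all gradient trajectories of $f$ converge strongly. If (1.2) fails, then $\phi$ is strong for some $\partial f$ for which the identity is not. Thus no power of $\delta$ repairs Güler's example, nor does a gauge equal to $\exp(-\delta^{-p})$ near zero with $p<2$. For $p=2$ some examples of that kind are repaired.

Comparison of the PPA with the flow, for prescribed step sizes, goes back to Passty (1981) and Güler (1991); see Peypouquet and Sorin (2010, §8). No novelty is claimed for the equivalence in the case of the identity gauge. For a general gauge the step sizes depend on the iterates and are unbounded, and so may be their successive ratios.

## 2. Existence of a strong gauge

For a sequence (1.1) put

$$x^k=P(c_kT,S_\phi)z^{k-1},\qquad d_k=|z^{k-1}-x^k|.$$

If $d_k=0$, then $z^{k-1}\in\bar Z$. If $d_k>0$, then

$$x^k=J_{\lambda_k}z^{k-1},\qquad \lambda_k=c_kd_k/\phi(d_k). \tag{2.1}$$

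So the NPA is a PPA with implicitly defined step sizes, as Laude and Patrinos (2023, §4.1) point out. For an exact sequence we also write

$$w^k=S_\phi(z^{k-1}-z^k)\in Tz^k,\qquad \sigma_k=\lambda_1+\dots+\lambda_k,\qquad\sigma_0=0.$$

Then $d_k=\psi(|w^k|)=\lambda_k|w^k|$. The following facts are standard.

**Proposition 2.1.** (1) For every sequence (1.1), $\sum d_k^2<\infty$ and $\rho=\lim d(z^k,\bar Z)$ exists. The sequence converges strongly to a point of $\bar Z$ iff $\rho=0$.

(2) For an exact sequence, $d(z^k,\bar Z)$, $|w^k|$ and $d_k$ are nonincreasing, and $|w^1|\le|w^0|$ for every $w^0\in Tz^0$. If the sequence does not converge strongly, then all $d_k$ are positive and $\sigma_k\to\infty$.

*Proof.* For $\bar z\in\bar Z$, monotonicity gives $|x^k-\bar z|^2+d_k^2\le|z^{k-1}-\bar z|^2$. Hence $|z^k-\bar z|\le|z^{k-1}-\bar z|+\varepsilon_k$, so the sequence is bounded and $\rho$ exists. Moreover

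$$d_k^2\le|z^{k-1}-\bar z|^2-|z^k-\bar z|^2+O(\varepsilon_k),$$

and $|z^m-z^k|\le2d(z^k,\bar Z)+\sum_{j>k}\varepsilon_j$ for $m>k$. This proves (1).

In the exact case, monotonicity gives $\langle w^{k-1}-w^k,w^k\rangle\ge0$, so $|w^k|\le|w^{k-1}|$. If some $d_k$ vanishes, the sequence is eventually constant. If $\sigma_k$ is bounded, then $\sum d_k\le|w^1|\sup\sigma_k<\infty$. QED

**Definition 2.2.** A family $\mathcal G$ of sequences of positive integers is *dominating* if for every such sequence $g$ there is a $G\in\mathcal G$ with $g(n)\le G(n)$ for all large $n$. The least cardinality of a dominating family is $\mathfrak d$.

One has $\aleph_1\le\mathfrak d\le2^{\aleph_0}$ (Blass 2010). By $\dim H$ we mean the cardinality of an orthonormal basis.

**Theorem 2.3.** Let $H$ be separable or, more generally, let $\dim H<\mathfrak d$. For every maximal monotone $T$ with $\bar Z\neq\emptyset$ there is a gauge $\phi_T$ with the following property. If a gauge $\phi$ satisfies $\phi\le\phi_T$ near zero, then every sequence (1.1) converges strongly to a point of $\bar Z$.

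*Proof.* The resolvents are nonexpansive, $J_\lambda x$ is jointly continuous in $\lambda>0$ and $x$, and $J_\lambda x$ tends to the projection of $x$ onto $\bar Z$ as $\lambda\to\infty$ (Bauschke and Combettes 2017, ch 23). By nonexpansiveness this convergence is uniform on compact sets.

Fix $y\in H$ and an integer $m\ge1$. We define compact sets $A_n$ and a nondecreasing sequence $g=g_{y,m}$ of positive integers. Put $A_0=\{y\}$. Given $A_n$, choose $g(n)$, no smaller than its predecessors, so that

$$x\in A_n,\ \lambda>g(n)\quad\Longrightarrow\quad d(J_\lambda x,\bar Z)<1/m. \tag{2.2}$$

Then put $A_{n+1}=\{J_\lambda x: x\in A_n,\ 1\le\lambda\le g(n)\}$.

Let $D$ be a dense subset of $H$ of cardinality less than $\mathfrak d$. The sequences $n\mapsto g_{y,m}(2n)$, with $y\in D$ and $m\ge1$, do not form a dominating family. So there is a sequence $G$ of positive integers such that, for all these $y$ and $m$,

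$$G(n)>g_{y,m}(2n)\quad\text{for infinitely many }n. \tag{2.3}$$

Choose a continuous nondecreasing $\chi:(0,\infty)\to(0,\infty)$ with $\chi(n^{-1/2})\le1/(nG(n))$ for all $n\ge1$. Set $\phi_T(\delta)=\delta\chi(\delta)$.

Let $\phi\le\phi_T$ near zero, and suppose that a sequence (1.1) has $\rho>0$. Then $d_k>0$ for large $k$. Since $d_k\to0$, (2.1) gives $\lambda_k\to\infty$. Choose $m$ and $K$ such that

$$d(z^k,\bar Z)>2/m\ \text{ and }\ \lambda_{k+1}\ge1\quad(k\ge K),\qquad \sum_{k>K}\varepsilon_k<\frac1{2m}.$$

Pick $y\in D$ with $|y-z^K|<1/(2m)$. Put $y^K=y$ and $y^k=J_{\lambda_k}y^{k-1}$ for $k>K$. Nonexpansiveness gives $|y^k-z^k|<1/m$, hence $d(y^k,\bar Z)>1/m$. By (2.2) and induction, $y^{K+n}\in A_n$ and $\lambda_{K+n+1}\le g_{y,m}(n)$ for all $n\ge0$. In particular $\lambda_k\le g_{y,m}(k)$ for $k>K$.

Since $\sum d_k^2<\infty$, for every large $n$ there is a $k\in(n,2n]$ with $d_k\le n^{-1/2}$. For this $k$, and $n$ large,

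$$g_{y,m}(2n)\ge\lambda_k\ge c_k/\chi(d_k)\ge c_k\,nG(n)\ge G(n).$$

This contradicts (2.3). QED

*Remark.* The theorem is an existence statement. It gives no rate, and the construction of $\phi_T$ requires knowledge of the resolvents of $T$.

## 3. Critical exponents

The gauge of theorem 2.3 may be extremely flat. The next result shows that a small change of exponent can also decide the matter.

**Theorem 3.1.** For every $\nu>0$ there is a maximal monotone map $T$ on $L^2(\mathbb R)$, with $\bar Z=\{0\}$, such that a gauge $\phi$ is strong for $T$ iff

$$\int_0^1\phi(\delta)^{-1/\nu}\,d\delta=\infty. \tag{3.1}$$

In particular, for $b,s>0$ the gauge $b\delta^s$ is strong for $T$ iff $s\ge\nu$.

*Proof.* We use the Gaussian curve of Bauschke and Tung (2026) and, as they do, an extension confined to a closed convex hull. Let $\gamma(\theta)$ be the function $x\mapsto(2/\pi)^{1/4}e^{-(x-\theta)^2}$. Then

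$$\langle\gamma(\theta),\gamma(\theta')\rangle=e^{-(\theta-\theta')^2/2},\qquad|\gamma|=|\gamma'|=1,\qquad|\gamma''|=\sqrt3 .$$

Put $v(\theta)=\theta^{-\nu}$. The pairs $(\gamma(\theta),-v(\theta)\gamma'(\theta))$, $\theta\ge1$, together with $(0,0)$, form a monotone set. Indeed $\gamma'\perp\gamma$, and the monotonicity product of the pairs with parameters $\theta,\theta'$ is

$$(v(\theta)-v(\theta'))(\theta'-\theta)e^{-(\theta-\theta')^2/2}\ge0.$$

Let $C$ be the closed convex hull of $\{0\}\cup\gamma([1,\infty))$. The monotone set has a maximal monotone extension $T$ with $\operatorname{dom}T\subseteq C$ (Brézis 1973, cor 2.1). Any such extension will do.

For $z\in C$ put $g_z(\theta)=\langle z,\gamma(\theta)\rangle$. Then

$$g_z\ge0,\qquad\int g_z\le\sqrt{2\pi}<3,\qquad|g_z''|\le2,\qquad|z|^2\le\sup_{\theta\ge1}g_z(\theta). \tag{3.2}$$

The integral bound passes to the closed hull by Fatou's lemma. If $w\in Tz$, monotonicity gives

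$$v(\theta)g_z'(\theta)\ge\langle w,\gamma(\theta)-z\rangle\ge-2|w|\qquad(\theta\ge1). \tag{3.3}$$

Suppose that $g_z(\theta)\ge\eta>0$ for some $\theta\ge1$. By the integral bound, $g_z\le\eta/2$ somewhere in $[\theta,\theta+6/\eta]$. Hence $g_z'\le-\eta^2/12$ somewhere in that interval. Using (3.3) at that point, we obtain

$$g_z(\theta)\ge\eta\quad\Longrightarrow\quad|w|\ge\kappa(\eta)v(\theta),\qquad\kappa(\eta)=\frac{\eta^2}{24}(1+6/\eta)^{-\nu}. \tag{3.4}$$

Together with (3.2), this shows that $\bar Z=\{0\}$.

We compare an exact sequence with a point moving along $\gamma$. Given $\theta_{k-1}\ge1$ and $z^{k-1}\ne0$, put

$$h_k=\lambda_kv(\theta_{k-1})=\frac{d_kv(\theta_{k-1})}{|w^k|},\qquad\theta_k=\theta_{k-1}+h_k,\qquad D_k=|z^k-\gamma(\theta_k)|^2.$$

Write $\theta=\theta_{k-1}$. Since $z^{k-1}=z^k+\lambda_kw^k$, (3.3) gives

$$D_{k-1}\ge|z^k-\gamma(\theta)|^2+d_k^2-2h_kg_{z^k}'(\theta).$$

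Taylor's formula gives $D_k\le|z^k-\gamma(\theta)|^2-2h_kg_{z^k}'(\theta)+2h_k^2$. Therefore

$$D_k\le D_{k-1}-d_k^2+2h_k^2. \tag{3.5}$$

By Fubini's theorem and a change of scale, (3.1) is equivalent, for each $a>0$, to $\int_1^\infty\psi(av(\theta))\,d\theta=\infty$.

*Assume (3.1).* Suppose that an exact sequence has $|z^k|\downarrow\rho>0$. Put $\eta=\rho^2/4$ and $\kappa=\kappa(\eta)$. Take $K\ge1$ so large that $d_k\le\eta$ for $k>K$ and

$$\tfrac12(|z^K|^2-\rho^2)+\kappa^{-2}\sum_{k>K}d_k^2\le\eta .$$

By (3.2) there is a $\theta_K\ge1$ with $g_{z^K}(\theta_K)\ge3\eta$. We claim that $g_{z^k}(\theta_k)\ge2\eta$ for all $k\ge K$.

Suppose that this holds up to $k-1$. For $K<j\le k$ we then have $g_{z^j}(\theta_{j-1})\ge\eta$, so (3.4) gives

$$|w^j|\ge\kappa v(\theta_{j-1}),\qquad h_j\le d_j/\kappa. \tag{3.6}$$

As $2g_{z^k}(\theta_k)=|z^k|^2+1-D_k$, inequality (3.5) yields

$$g_{z^k}(\theta_k)\ge3\eta-\tfrac12(|z^K|^2-\rho^2)-\sum_{K<j\le k}h_j^2\ge2\eta .$$

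This proves the claim. Since $z^k$ tends weakly to zero, the claim forces $\theta_k\to\infty$. But then (3.6) gives

$$\sum_{k>K}d_k^2\ge\kappa\sum_{k>K}h_k\,\psi(\kappa v(\theta_{k-1}))\ge\kappa\int_{\theta_K}^\infty\psi(\kappa v(\theta))\,d\theta=\infty,$$

contrary to proposition 2.1.

*Assume that (3.1) fails.* Put $\kappa=\kappa(1/2)<1/4$. Take $\theta_0\ge2$ so large that

$$\psi(v(\theta_0))\le\kappa,\qquad\frac2\kappa\int_{\theta_0-1}^\infty\psi(2v(\theta))\,d\theta\le\frac1{16}.$$

Start at $z^0=\gamma(\theta_0)$. Then $D_0=0$, and $d_k\le\kappa$ for all $k$ by proposition 2.1(2).

Suppose that $D_j\le1/16$ for $j<k$. For $1\le j\le k$ we have $|z^j-\gamma(\theta_{j-1})|\le1/2$, so $g_{z^j}(\theta_{j-1})\ge1/2$. By (3.4), $h_j\le d_j/\kappa\le1$. If $|w^j|\ge2v(\theta_{j-1})$, then $h_j\le d_j/2$, and (3.5) gives $D_j\le D_{j-1}$. Otherwise $d_j\le\psi(2v(\theta_{j-1}))$, and

$$D_j-D_{j-1}\le\frac2\kappa h_jd_j\le\frac2\kappa\int_{\theta_{j-1}}^{\theta_j}\psi(2v(\theta-1))\,d\theta .$$

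Summing gives $D_k\le1/16$. Thus $|z^k|\ge3/4$ for all $k$, while the weak limit is zero. QED

## 4. Failure of strong convergence

We construct convex functions on $\ell^2$ for which an exact sequence can be trapped on a polygon. The polygon makes successive quarter turns in coordinate planes, an idea from the examples of Baillon (1978) and Hundal (2004). The additional feature is that the iterates remain exactly on it, for a whole range of gauges at once.

Let $e_1,e_2,\dots$ be the usual basis, and let $\Pi_i$ be the projection onto the span of $e_1,\dots,e_i$. Fix positive integers $n_1\le n_2\le\cdots$ with $\sum1/n_i\le1/24$. Put

$$N_0=0,\qquad N_i=n_1+\dots+n_i,\qquad h_i=\frac\pi{2n_i},\qquad q_i=\frac{\cos3h_i}{\cos2h_i}.$$

The vertices are $p_0=e_1$ and

$$p_{N_{i-1}+m}=|p_{N_{i-1}}|\,q_i^m(\cos mh_i\;e_i+\sin mh_i\;e_{i+1})\qquad(1\le m\le n_i).$$

Since $1>q_i\ge1-12/n_i^2$, we have $1/2\le|p_k|\le1$. Let $E_k=[p_{k-1},p_k]$ and $a_k=p_{k-1}-p_k$. We say that $E_k$ and $a_k$ *belong to arc* $i$ if $N_{i-1}<k\le N_i$. In that case a direct computation shows:

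$$a_k\text{ is }p_k\text{ rotated through }2h_i-\pi/2\text{ and multiplied by }\sin h_i/\cos3h_i. \tag{4.1}$$

The rotation is in the oriented plane $(e_i,e_{i+1})$. In particular $|a_k|\ge1/(2n_i)$.

Choose positive numbers $\alpha_k$ such that

$$\alpha_0=n_1^{-3},\qquad\frac{\alpha_{k-1}}{\alpha_k}\ge\begin{cases}n_{i+1}^4&\text{if }k=N_i,\ i\ge1,\\ 8&\text{otherwise.}\end{cases} \tag{4.2}$$

Put $\beta_i=\alpha_{N_i}$ and $\mu_i=n_i^3\beta_{i-1}$. Then $\mu_1=1$ and

$$\mu_{i+1}\le8^{1-n_i}\beta_{i-1}/n_{i+1}\le\mu_i. \tag{4.3}$$

For $b\in\{a_{k-1},a_k\}$, with only $b=a_1$ allowed when $k=1$, define

$$r_{k,b}(x)=\frac{\langle b,x-p_k\rangle}{\langle b,a_k\rangle},\qquad\ell_{k,b}(x)=\alpha_k+(\alpha_{k-1}-\alpha_k)\,r_{k,b}(x).$$

The denominators will be seen to be positive. Finally let

$$f(x)=\max\Big\{\sup_{k,b}\ell_{k,b}(x),\ \sup_{i\ge1}\beta_i|\Pi_ix|\Big\}. \tag{4.4}$$

**Proposition 4.1.** (1) The function $f$ is convex and 1-Lipschitz, $f(0)=0$, and $f>0$ elsewhere.

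(2) If $E_k$ belongs to arc $i$, then $\nabla\ell_{k,b}$ is a positive multiple of $b$, has norm at most $\mu_i$, and lies in $\partial f(x)$ for every $x\in E_k$.

(3) Every subgradient $w$ of $f$ satisfies $|(I-\Pi_m)w|\le\mu_m$ for all $m\ge1$.

*Proof.* Fix $E_k$ in arc $i$ and an admissible $b$. Write $r,\ell,h,q$ without subscripts. We first show that

$$\langle b,a_k\rangle\ge|b|/n_i^3,\qquad\ell(0)\le0,\qquad\ell(p_j)\le0\quad(j>k). \tag{4.5}$$

Suppose that $b$ belongs to arc $i$. By (4.1),

$$\langle b,a_k\rangle\ge|b||a_k|\cos h,\qquad\langle b,p_k\rangle\ge|b||p_k|\sin h=|b||a_k|\cos3h.$$

This gives the first inequality of (4.5), and also $r(0)\le-1/2$. The vectors $a_m$ of one arc make acute angles with each other. So for $k<j\le N_i$,

$$\langle b,p_k-p_j\rangle\ge\langle b,a_{k+1}\rangle\ge|b||a_k|\,q\cos2h=|b||a_k|\cos3h,$$

whence $r(p_j)\le-1/2$.

For $j>N_i$, the projection of $p_j$ onto the plane $(e_i,e_{i+1})$ is $tp_{N_i}$, with $0\le t\le\cos h_{i+1}\le1-n_{i+1}^{-2}$. Thus $r(p_j)=(1-t)r(0)+t\,r(p_{N_i})$. This is at most $-1/2$ if $k<N_i$, and at most $-1/(2n_{i+1}^2)$ if $k=N_i$. In both cases (4.2) gives (4.5).

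The remaining case is $k=N_{i-1}+1$, $i\ge2$, $b=a_{k-1}$. Here $b$ lies in the plane $(e_{i-1},e_i)$, and $\langle b,e_i\rangle=|b|\sin2h_{i-1}\ge2|b|/n_i$. Put $t_1=q\cos h$, so that $1/2\le t_1\le1-n_i^{-2}$. Then

$$\langle b,a_k\rangle=\langle b,e_i\rangle|p_{k-1}|(1-t_1)\ge|b|/n_i^3.$$

Let $x=0$ or $x=p_j$ with $j>k$. Then $x\perp e_{i-1}$ and $\langle x,e_i\rangle\le t_1^2|p_{k-1}|$. Hence $r(x)\le(t_1^2-t_1)/(1-t_1)\le-1/2$, and (4.5) follows again.

Next let $j\le k-2$. If $j\ge N_{i-1}$, then $b$ belongs to arc $i$. The edge lengths of an arc differ by a factor of at most 2, so

$$r(p_j)\le4(k-j)\le8^{k-1-j}\le\alpha_j/\alpha_{k-1}.$$

If $j<N_{i-1}$, then (4.5) gives $r(p_j)\le2n_i^3\le n_i^4\le\alpha_j/\alpha_{k-1}$. In either case $\ell(p_j)\le\alpha_{k-1}\max\{1,r(p_j)\}\le\alpha_j$.

We have shown that $\ell(p_j)\le\alpha_j$ for all $j$, with equality for $j=k-1,k$ by definition. Also $\beta_m|\Pi_mp_j|\le\alpha_j$ for all $m$ and $j$, because $\Pi_mp_j=0$ when $j\ge N_m$. Hence $f(p_j)=\alpha_j$, and by convexity $f=\ell_{k,b}$ on $E_k$. By (4.5), $|\nabla\ell_{k,b}|\le n_i^3\alpha_{k-1}\le\mu_i\le1$. This proves (1) and (2).

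Each function occurring in (4.4) either depends only on $\Pi_mx$ or is $\mu_m$-Lipschitz. Thus $f(x+y)\le f(x)+\mu_m|y|$ whenever $\Pi_my=0$, which gives (3). QED

**Proposition 4.2.** If $\phi(1/(2n_i))\ge\mu_i$ for all large $i$, then $\phi$ is not strong for $\partial f$. This always applies to the identity gauge.

*Proof.* Let $k$ be large and $x\in E_k\setminus\{p_k\}$. We find a point $y\in E_k\cup E_{k+1}$ with $S_\phi(x-y)\in\partial f(y)$. Put

$$t=|x-p_k|,\qquad g=\nabla\ell_{k,a_k},\qquad g'=\nabla\ell_{k+1,a_k},\qquad g''=\nabla\ell_{k+1,a_{k+1}}.$$

If $\phi(t)\ge|g|$, take $y\in[x,p_k]$ at distance $\psi(|g|)$ from $x$. If $|g'|\le\phi(t)<|g|$, take $y=p_k$, where the whole segment $[g',g]$ consists of subgradients.

Otherwise $\phi(t)<|g'|$. For $y\in E_{k+1}$, the vector $x-y$ is a nonzero element of the cone spanned by the independent vectors $a_k$ and $a_{k+1}$. Its ray meets $[g',g'']\subseteq\partial f(y)$ in one point $w(y)$, which depends continuously on $y$. The function $\phi(|x-y|)-|w(y)|$ is negative at $y=p_k$. It is nonnegative at $y=p_{k+1}$ by the hypothesis, because $\langle a_k,a_{k+1}\rangle>0$ implies $|x-p_{k+1}|\ge|a_{k+1}|$. A zero of this function is the required $y$.

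Thus an exact sequence started on a late edge stays on the polygon, where the norm is at least $1/4$. Its weak limit is the unique minimizer $0$. The last assertion follows from (4.3). QED

**Theorem 4.3.** (1) For every gauge $\phi$ there is a Lipschitz convex function on $\ell^2$, with a unique minimizer, for whose subdifferential $\phi$ is not strong.

(2) If $\dim H\ge\mathfrak d$, there is a Lipschitz convex function on $H$, with a unique minimizer, for whose subdifferential no gauge is strong.

Consequently, every maximal monotone map on $H$ with a zero has a strong gauge iff $\dim H<\mathfrak d$.

*Proof.* Take $n_i=24\cdot2^i$. Given a sequence $G$ of positive integers, the ratios in (4.2) can be taken so large that $\mu_i\le1/G(i)$ for $i\ge2$. Call the resulting function $f_G$. By proposition 4.2, $\phi$ is not strong for $\partial f_G$ whenever

$$G(i)\ge1/\phi(1/(2n_i))\quad\text{for all large }i. \tag{4.6}$$

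This proves (1).

For (2), write $H$ as an orthogonal sum of $\dim H$ copies $H_\iota$ of $\ell^2$. Assign to them sequences $G_\iota$ which form a dominating family, and put $F(x)=\sup_\iota f_{G_\iota}(x_\iota)$. This function is convex and 1-Lipschitz, and its only minimizer is $0$. For $x\in H_\iota$ we have $\partial f_{G_\iota}(x)\subseteq\partial F(x)$. So exact sequences for $f_{G_\iota}$ are exact sequences for $F$. Every gauge satisfies (4.6) with some $G_\iota$, which proves (2).

The last statement follows from (2) and theorem 2.3. QED

*Remark.* Both $\mathfrak d=\aleph_1$ and $\mathfrak d>\aleph_1$ are consistent with ZFC, if ZFC is consistent (Blass 2010). So ZFC does not decide whether every maximal monotone map with a zero, on a Hilbert space of dimension $\aleph_1$, has a strong gauge.

## 5. Application to convex functions

Let $T=\partial f$, where $f$ is any closed proper convex function on $H$ that has a minimizer. A *gradient trajectory* is a solution of $-\dot u\in\partial f(u)$ with $u(0)\in\operatorname{dom}\partial f$. We use the following facts (Brézis 1973, th 3.1, 3.2). The trajectory and $f\circ u$ are Lipschitz. The least-norm element $\xi(t)$ of $\partial f(u(t))$ equals $-\dot u(t)$ almost everywhere, and $(f\circ u)'=-|\xi|^2$. The function $|\xi(t)|$ decreases to zero. As in proposition 2.1, $d(u(t),\bar Z)$ is nonincreasing, and $u$ converges strongly iff this distance tends to zero.

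For an exact sequence with $d(z^0,\bar Z)\le R$, and as long as $d_n>0$, we have the estimate of Güler (1991),

$$2\sigma_n(f(z^n)-\min f)+\sum_{k\le n}(\sigma_k^2-\sigma_{k-1}^2)|w^k|^2\le R^2. \tag{5.1}$$

Indeed, for $\bar z\in\bar Z$ the subgradient inequality at $z^k$ shows that step $k$ decreases $2\sigma_k(f(z^k)-\min f)+|z^k-\bar z|^2$ by at least $(\lambda_k^2+2\sigma_{k-1}\lambda_k)|w^k|^2$.

Put

$$\Psi(\omega)=\int_0^\omega\psi(t)^2\,\frac{dt}t .$$

By Fubini's theorem, $\Psi(\phi(1))=2\int_0^1\delta\log(\phi(1)/\phi(\delta))\,d\delta$. So (1.2) holds iff $\Psi$ is finite. In that case the NPA follows the flow uniformly in time.

**Proposition 5.1.** Assume (1.2). Let $0<d(z^0,\bar Z)\le R$, $w^0\in\partial f(z^0)$ and $\omega=|w^0|$. Let $\{z^k\}$ be the exact sequence and $u$ the gradient trajectory starting at $z^0$. Then, for every $n$ with $d_n>0$,

$$|u(\sigma_n)-z^n|^2\le\mathcal E(R,\omega):=5R\big(\psi(\omega)+\Psi(\omega)^{1/2}\big)+2\Psi(\omega).$$

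*Proof.* Only indices with $d_k>0$ are considered. Let $I_k=[\sigma_{k-1},\sigma_k]$, and for $t\in I_k$ put

$$e(t)=u(t)-z^k-(\sigma_k-t)w^k,\qquad b_k(t)=f(u(t))-f(z^k)-\langle w^k,u(t)-z^k\rangle .$$

Then $e$ is continuous, $e(0)=0$, and $0\le b_k\le\langle\xi-w^k,u-z^k\rangle$. As in the error analysis of Nochetto, Savaré and Verdi (2000), we differentiate $|e|^2$:

$$\tfrac12(|e|^2)'=-\langle\xi-w^k,u-z^k\rangle+(\sigma_k-t)\langle\xi-w^k,w^k\rangle\le-b_k+d_k|\xi|. \tag{5.2}$$

Put $Y_k^2=\int_{I_k}(t-\sigma_{k-1})|\xi|^2dt$. We have

$$b_k'=-|\xi|^2+\langle w^k,\xi\rangle\le\tfrac12(|w^k|^2-|\xi|^2).$$

Multiplying by $t-\sigma_{k-1}$, integrating by parts, and using $b_k(\sigma_k)\ge0$, we get

$$\int_{I_k}b_k\ge\tfrac12Y_k^2-\tfrac14d_k^2. \tag{5.3}$$

Since $|\xi|$ is nonincreasing, $|\xi|\le\sqrt2\,Y_{k-1}/\lambda_{k-1}$ on $I_k$. This also holds for $k=1$ if we set $\lambda_0=d_1/\omega$ and $Y_0=d_1/\sqrt2$. Put $L_k=\log(|w^{k-1}|/|w^k|)\ge0$. As $d_k$ is nonincreasing, $\log(\lambda_k/\lambda_{k-1})\le L_k$.

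Split $I_k$ after an initial piece of length $\min\{\lambda_{k-1},\lambda_k\}$. Use the preceding bound on the first piece and the Cauchy–Schwarz inequality on the second. This gives $\int_{I_k}|\xi|\le\sqrt2\,Y_{k-1}+Y_kL_k^{1/2}$, hence

$$d_k\int_{I_k}|\xi|\le\tfrac14Y_{k-1}^2+\tfrac14Y_k^2+(2+L_k)d_k^2. \tag{5.4}$$

Integrate (5.2), insert (5.3) and (5.4), and sum over $k$. The terms in $Y_k^2$ telescope, and we obtain

$$|u(\sigma_n)-z^n|^2\le5\sum_kd_k^2+2\sum_kL_kd_k^2.$$

Since $d_k=\psi(|w^k|)$ and $\psi$ is increasing, $\sum L_kd_k^2\le\Psi(\omega)$.

To bound the other sum, let $m(t)=|w^k|$ in the interior of $I_k$, and $m(t)=0$ beyond these intervals. By (5.1), $\int_0^\infty2t\,m(t)^2dt\le R^2$. Since $m$ is nonincreasing, $m(t)\le\min\{\omega,R/t\}$. Splitting at $t=R/\omega$ gives

$$\sum_kd_k^2=\int_0^\infty m\,\psi(m)\,dt\le R\psi(\omega)+R\Big(\int_{R/\omega}^\infty\psi(R/t)^2\frac{dt}t\Big)^{1/2}=R\big(\psi(\omega)+\Psi(\omega)^{1/2}\big).$$

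QED

**Theorem 5.2.** (1) Suppose that $\phi$ satisfies (1.2). For every closed proper convex $f$ with a minimizer, on any Hilbert space, the following are equivalent:

- (a) $\phi$ is strong for $\partial f$;
- (b) the identity gauge is strong for $\partial f$;
- (c) every gradient trajectory of $f$ converges strongly.

(2) Suppose that $\phi$ does not satisfy (1.2). Then there is a Lipschitz convex $f$ on $\ell^2$, with a unique minimizer, for which (a) holds and (b), (c) fail.

*Proof.* (1) The identity gauge satisfies (1.2), so it is enough to prove that (a) and (c) are equivalent. Note that $\mathcal E(R,\omega)\to0$ as $\omega\to0$.

Assume (c), and suppose that an exact sequence has $\rho>0$. Then $\sigma_k\to\infty$. Apply proposition 5.1 to the tail starting at $z^K$, with $R=d(z^0,\bar Z)$. The trajectory from $z^K$ approaches $\bar Z$, so $\rho^2\le\mathcal E(R,|w^K|)$. Letting $K\to\infty$ gives a contradiction.

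Assume (a), and suppose that a trajectory has $d(u(t),\bar Z)\downarrow\rho>0$. Let $R=d(u(0),\bar Z)$. The exact sequence starting at $u(t)$ approaches or reaches $\bar Z$. Proposition 5.1 gives $\rho^2\le\mathcal E(R,|\xi(t)|)$, and letting $t\to\infty$ gives a contradiction.

(2) We first choose the parameters of section 4. The function $A(t)=\psi(e^{-4t})$ is decreasing, and $\int_0^\infty A^2=\infty$ because (1.2) fails. Put

$$B=24(2A(0)+1),\qquad v(t)=\frac{A(t)}{B+\int_0^tA^2}.$$

Then $v$ is decreasing, $v\le1$, $\int_0^\infty v^2=1/B$ and $\int_0^\infty vA=\infty$. Define recursively $v_i=v(N_i)$ and $n_{i+1}=\lceil1/v_i\rceil$. The $n_i$ are nondecreasing, and

$$2v_i-v_{i-1}\le\frac{v_i^2}{v_{i-1}}\le\int_{N_{i-1}}^{N_i}v^2,\qquad\int_{N_{i-1}}^{N_i}vA\le2A(N_{i-1}).$$

Summing these inequalities gives

$$\sum_{i\ge1}\frac1{n_i}\le\sum_{i\ge0}v_i\le2v_0+\frac1B=\frac1{24},\qquad\sum_iA(N_i)=\infty. \tag{5.5}$$

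Let $f$ be the function (4.4) for these $n_i$, with equality in (4.2). Since $n_j\ge24$,

$$\log(1/\beta_i)\le N_i\log8+4\sum_{j\le i+1}\log n_j\le3N_{i+1}. \tag{5.6}$$

By proposition 4.2, (b) fails. By part (1), so does (c).

To prove (a), suppose that an exact sequence has $|z^k|\downarrow\rho>0$, and put $R=|z^0|$. We show that the sequence must pass through all late coordinates, with steps too long to be square summable.

Let $t_i=(\beta_i\mu_{i+2})^{-1/2}$. These numbers increase to infinity. By (4.3), $t_i\beta_i\to\infty$ and $t_i\mu_{i+2}\to0$. Let $k(i)$ be the first index with $\sigma_{k(i)}\ge t_i$. It exists by proposition 2.1, is nondecreasing in $i$, and tends to infinity. From (4.4) and (5.1),

$$|\Pi_iz^{k(i)}|\le\frac{f(z^{k(i)})}{\beta_i}\le\frac{R^2}{2t_i\beta_i}\to0.$$

From proposition 4.1(3) and $\sigma_{k(i)-1}<t_i$,

$$|(I-\Pi_{i+2})z^{k(i)}|\le|(I-\Pi_{i+2})z^0|+t_i\mu_{i+2}+d_{k(i)}\to0.$$

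Hence $|\Pi_{i+2}z^k|$ equals $\rho+o(1)$ at $k=k(i)$, and is $o(1)$ at $k=k(i+2)$.

Since $d_k\to0$, it follows that for large $i$ the indices $k\in(k(i),k(i+2)]$ with $|\Pi_{i+2}z^k|\ge\rho/2$ have $\sum d_k\ge\rho/4$. For each of these indices,

$$R|w^k|\ge\langle w^k,z^k\rangle\ge f(z^k)\ge\beta_{i+2}\,\rho/2 .$$

By (5.6), for large $i$ this implies $|w^k|\ge e^{-4N_{i+3}}$, that is, $d_k\ge A(N_{i+3})$. Therefore

$$\sum_{k(i)<k\le k(i+2)}d_k^2\ge\frac\rho4\,A(N_{i+3}).$$

Each $k$ lies in at most two of these ranges. So (5.5) gives $\sum d_k^2=\infty$, contrary to proposition 2.1. QED

*Remark.* All power gauges satisfy (1.2). Theorem 3.1 therefore shows that the equivalence of (a) and (b) does not extend from subdifferentials to general maximal monotone maps. We have not decided whether a gauge violating (1.2) can fail to be strong for a subdifferential for which the identity is strong.
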